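# Sharp error bounds for predictions of operator-inference models learned from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The states predicted by a learned polynomial model depend on the noise in the training data through polynomials of very high degree. For operator inference with re-projection, Uy, Wang, Wen, and Peherstorfer bounded the bias and the mean-squared error of these states in terms of the noise-to-signal ratio $\varepsilon$, with constants that are unspecified for nonlinear systems. Under the same assumptions, this work determines the worst-case mean-squared error for all reduced dimensions $n$, time steps, and noise levels, up to a constant factor in $\varepsilon$. It does the same for the bias of quadratic systems and finds the exact worst-case bias of autonomous linear systems. For polynomial order $\ell\ge2$, the leading terms are $\sqrt n\,\varepsilon^2$ for the bias and $n\varepsilon^2$ for the mean-squared error, where the earlier analysis leads to $n^\ell\varepsilon^2$ for both. For stable nonlinear systems and small noise, we locate to within one time step the time at which the mean-squared error explodes. Projecting the predicted states onto a large ball prevents the explosion and gives the minimax rate uniformly in time.

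## 1 Introduction

A learned dynamical-system model is applied repeatedly when it makes a prediction, so an error in its operators enters the predicted state many times. Uy, Wang, Wen, and Peherstorfer [1] bounded the resulting bias and mean-squared error (MSE) for low-dimensional models learned with operator inference [2] and re-projection [3]. We determine how large these errors can be. Consider a model of dimension $n$ and polynomial order $\ell$, learned at noise-to-signal ratio $\varepsilon$, and let $Q_k=1+\ell+\dots+\ell^{k-1}$. Our main result, Propositions 4 and 9, is that the worst-case MSE at time step $k$ has the form
$$\sum_{m=1}^{Q_k}\big(C(n+m)\varepsilon^2\big)^m .$$
This expression is an upper bound for one explicit value of $C$ and a lower bound for another. The constant depends only on $\ell$, on norm bounds, and on the sensitivity of the reduced trajectory. If that trajectory is bounded and exponentially stable, then $C$ does not depend on $k$. The corresponding bounds for the bias and for the MSE of a scalar output have the additional factors $n^{-1/2}$ and $n^{-1}$. The analysis also identifies the time at which the MSE explodes, and it leads to a safeguard under which the optimal rate holds for all times.

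Operator inference has been developed in many directions; see the survey [4]. Noise and instability have been addressed with Bayesian formulations [5], roll outs [6], regularization [7], and active learning [8]. Recent analyses concern the error of the inferred operators [9, 10] and certificates of boundedness for energy-preserving quadratic models [11]. In linear system identification, there are finite-sample bounds for the system matrix [12] and formulas for the multi-step prediction error at a fixed horizon as the amount of data grows [13]. To our knowledge, the bounds of [1] have remained the best available for the bias and the MSE of predicted states in the present setting.

Our proofs combine several known ideas. We expand the state into matrix and Kronecker products as in [1, Lemma 6] and control the expansion with Cauchy's method of majorants. The gain in dimension uses Gaussian conditioning [14], in the Gram–Schmidt form found in [15]. The linear case uses a moment formula for real Ginibre matrices [16, 17]. The lower bounds use an elementary case of Bombieri's inequality [18] and the escape rate of polynomial dynamics [19]. For the Euler scheme for stochastic differential equations, it is known that doubly exponential growth on rare events destroys moment bounds [20] and that projection onto a ball is a remedy [21].

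Section 2 recalls the learning problem and the bounds of [1]. Section 3 derives upper bounds for linear and polynomially nonlinear systems, followed by the lower bounds. Section 4 treats long-time predictions, and Section 5 concludes. The standard results that we use are stated in Appendix A.

## 2 Preliminaries

Section 2.1 describes operator inference with noisy re-projected data, and Section 2.2 summarizes the known error bounds. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_1$ for the first canonical basis vector. A random matrix is *standard Gaussian* if its entries are independent standard normal variables.

### 2.1 Operator inference with re-projection from noisy data

Let $f(x,u)=\sum_{j=1}^\ell A_jx^j+Bu$ describe a system with states in $\mathbb R^N$ and inputs in $\mathbb R^p$, where $x^j$ lists the distinct monomials of degree $j$ in the coordinates of $x$. Let $V\in\mathbb R^{N\times n}$ have orthonormal columns. For $x\in\mathbb R^n$, we have $x^j=S_jx^{\otimes j}$ with a selection matrix $S_j$ of norm one that has $n_j=\binom{n+j-1}{j}$ rows. Set
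$$\phi(x,u)=[x;x^2;\dots;x^\ell;u]\in\mathbb R^M,\qquad M=p+n_1+\dots+n_\ell .$$
The projection-based reduced operators $\tilde O=[\tilde A_1,\dots,\tilde A_\ell,\tilde B]\in\mathbb R^{n\times M}$ are defined by $V^Tf(Vx,u)=\tilde O\phi(x,u)$.

Re-projection queries the system at deterministic pairs $(\breve x_i,\breve u_i)$, $i=1,\dots,K$, and returns the columns
$$\breve z_i=V^T\big(f(V\breve x_i,\breve u_i)+\xi_i\big)$$
of a matrix $\breve Z$. The noise vectors $\xi_i\sim N(0,\sigma^2I)$ are independent. The data matrix $D\in\mathbb R^{K\times M}$ has rows $\phi(\breve x_i,\breve u_i)^T$ and is assumed throughout to have full column rank. Its extreme singular values are $s_{\min}(D)$ and $s_{\max}(D)$. By the normal equations, the minimizer of $\|OD^T-\breve Z\|_F$ is
$$\hat O=\tilde O+\varepsilon GW,\qquad \varepsilon=\frac{\sigma}{s_{\min}(D)},\qquad W=s_{\min}(D)\,(D^TD)^{-1/2},\tag{2.1}$$
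where $G\in\mathbb R^{n\times M}$ is standard Gaussian [1, Proposition 1]. Note that $\|W\|=1$. We split $W=[W_1,\dots,W_\ell,W_B]$ into column blocks according to $\phi$.

Fix a deterministic initial state $x_0$ and inputs $u_0,u_1,\dots$. For $H\in\mathbb R^{n\times M}$, define
$$x_0(H)=x_0,\qquad x_{k+1}(H)=(\tilde O+HW)\,\phi(x_k(H),u_k).$$
The reduced model has the states $\tilde x_k=x_k(0)$, and the learned model predicts $\hat x_k=x_k(\varepsilon G)$. We study
$$\operatorname{bias}_k=\|\mathbb E[\hat x_k-\tilde x_k]\|,\qquad \operatorname{MSE}_k=\mathbb E\|\hat x_k-\tilde x_k\|^2 .$$
The map $\Delta_k(H)=x_k(H)-\tilde x_k$ is a polynomial without constant term. Its degree is at most $Q_k$, where $Q_0=0$ and $Q_{k+1}=1+\ell Q_k$. We denote its homogeneous part of degree $l$ by $\Delta_{k,l}$.

### 2.2 Known bounds on the error of predicted states

Propositions 7 and 8 of [1] state that
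$$\operatorname{bias}_k\le\sum_{l=2}^{Q_k}\bar C_l\,\varepsilon^l,\qquad \operatorname{MSE}_k\le\sum_{l=2}^{2Q_k}\hat C_l\,\varepsilon^l\tag{2.2}$$
with finite constants that depend on $k$ and on the system. The proofs bound each occurrence of the noise by the spectral norm of an $n\times n_j$ or $n\times p$ Gaussian matrix. Following them gives constants $\bar C_2$ and $\hat C_2$ of order $n^\ell+p$. For autonomous linear systems, [1, Corollary 4] gives the explicit bound
$$\operatorname{bias}_k\le\sum_{l=2}^k\binom kl\big(2\sqrt n+2^{1/l}\sqrt l\big)^l\,\|\tilde A_1\|^{k-l}\|x_0\|\,\varepsilon^l.\tag{2.3}$$

## 3 Worst-case error of predicted states

Section 3.1 expands the error into elementary terms and bounds their moments. Sections 3.2 and 3.3 derive upper bounds for linear and polynomially nonlinear systems. Section 3.4 shows that the bounds are sharp.

### 3.1 Technical preliminaries

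Fix a horizon $T\in\mathbb N\cup\{\infty\}$. Let $r$ bound the norms of the states $\tilde x_k$ and the inputs $u_k$ up to time $T$. Let $J_k$ be the Jacobian of $x\mapsto\tilde O\phi(x,u_k)$ at $\tilde x_k$, and put $\Phi_{k,i}=J_{k-1}\cdots J_i$ and $\Phi_{k,k}=I$. Define
$$a=\max_{2\le j\le\ell}\|\tilde A_j\|,\qquad \Lambda=\sup_{1\le k\le T}\sum_{i=1}^k\|\Phi_{k,i}\|,\qquad \kappa=r+\sum_{j=1}^\ell(r+1)^j,$$
with $a=0$ if $\ell=1$. The system enters our general bounds only through
$$L=2\kappa\Lambda(1+2a\kappa\Lambda).$$
For finite $T$, the number $L$ is always finite, so no assumption is added to those of [1]. For $T=\infty$, we assume $L<\infty$. This holds if the states and inputs are bounded and $\|\Phi_{k,i}\|\le C\rho^{k-i}$ for some $\rho<1$.

The bounds are expressed with
$$\Psi_Q(t)=\sum_{m=1}^Q\big((n+m)t^2\big)^m,\qquad \Psi_0=0 .$$
Write the $m$-th summand as $2^{-m}(2(n+m)t^2)^m$. Since $m\mapsto m\log(n+m)$ is convex, the second factor is largest at $m=1$ or $m=Q$. Hence
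$$\Psi_Q(t)\le\max\Big\{2(n+1)t^2,\ \big(2(n+Q)t^2\big)^Q\Big\}.\tag{3.1}$$
Since $\sum_{m\ge1}(n+m)2^{1-m}=2n+4$, we also have
$$\Psi_Q(t)\le 6nt^2\qquad\text{if }(n+Q)t^2\le\tfrac12 .\tag{3.2}$$

An *elementary term* is a vector-valued function of $H$ that is built from constant vectors of norm at most one by finitely many of the following operations:

- multiplication by a constant matrix of norm at most one;
- the Kronecker product of two terms;
- multiplication of an $\mathbb R^M$-valued term by $H$.

Its *degree* is the number of multiplications by $H$. We also need the seminorm
$$\Gamma(H)=\max\Big\{\|HW_B\|,\ \max_{1\le j\le\ell}\ \sup_{v_1,\dots,v_j}\|HW_jS_j(v_1\otimes\dots\otimes v_j)\|\Big\},$$
where the supremum is over unit vectors in $\mathbb R^n$. It satisfies $\Gamma(H)\le\|H\|_F$.

**Lemma 1.** *For $k\le T$ and $l\ge1$, the polynomial $\Delta_{k,l}$ is a linear combination of elementary terms of degree $l$, and the absolute values of the coefficients sum to at most $L^l$. Moreover, $\|\Delta_{k,l}(H)\|\le(L\,\Gamma(H))^l$.*

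*Proof.* Let $\mathcal R_j(x,\Delta)$ be the sum of those products in the expansion of $(x+\Delta)^{\otimes j}$ that contain $\Delta$ at least twice. Subtracting the recursions for $x_k(H)$ and $\tilde x_k$ and solving the linear part gives
$$\Delta_k=\sum_{i=0}^{k-1}\Phi_{k,i+1}\Big[\sum_{j=2}^\ell\tilde A_jS_j\mathcal R_j(\tilde x_i,\Delta_i)+\sum_{j=1}^\ell HW_jS_j(\tilde x_i+\Delta_i)^{\otimes j}+HW_Bu_i\Big].\tag{3.3}$$
Let $\varphi(y)=r+\sum_{j=1}^\ell(r+y)^j$ and $\varphi_2(y)=\varphi(y)-\varphi(0)-\varphi'(0)y$. Define polynomials with nonnegative coefficients by $y_0=0$ and
$$y_k(t)=\sum_{i=0}^{k-1}\|\Phi_{k,i+1}\|\,\big[a\varphi_2(y_i(t))+t\varphi(y_i(t))\big].$$
Multiply out (3.3) and move the factors $\|\Phi_{k,i+1}\|$, $a$, and $r$ into the coefficients. By induction on $k$, this writes $\Delta_{k,l}$ as a combination of elementary terms of degree $l$ whose absolute coefficients sum to at most the coefficient of $t^l$ in $y_k$.

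For $0\le y\le1$, we have $\varphi(y)\le\kappa$ and $\varphi_2(y)\le\kappa y^2$. Put $\eta=(1+2a\kappa\Lambda)^{-1}$. If $y_i(1/L)\le\eta$ for all $i<k$, then
$$y_k(1/L)\le\Lambda\big(a\kappa\eta^2+\kappa/L\big)\le\eta/2+\eta/2 .$$
Thus $y_k(1/L)\le\eta\le1$ for all $k\le T$, and the coefficient of $t^l$ in $y_k$ is at most $L^l$.

Each elementary term produced by (3.3) has one of the forms
$$P(v_1\otimes\dots\otimes v_j),\qquad PHW_jS_j(v_1\otimes\dots\otimes v_j),\qquad PHW_Bv .$$
Here $P$ and $v$ are constant with norm at most one. Each $v_s\in\mathbb R^n$ is either constant with norm at most one or a term produced at an earlier time step. By induction, such a term of degree $l$ has norm at most $\Gamma(H)^l$, which proves the second claim. ∎

The next lemma is the source of the improvement in the dimension. A term of degree $l$ probes $G$ in at most $l$ directions, which removes $M$ from the bound. Testing the term against a fixed vector saves a further factor $\sqrt n$.

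**Lemma 2.** *Let $m\ge1$ be an integer, let $\zeta$ be an elementary term of degree $l$ with $1\le l\le2m$, and let $w$ be a deterministic unit vector. Then*
$$\|w^T\zeta(G)\|_{L^{2m/l}}\le2m^{3/2}\big(4\sqrt{n+m}\big)^{l-1}.$$

*Proof.* Let $v_1,\dots,v_l$ be the vectors to which $G$ is applied when $\zeta(G)$ is evaluated, ordered so that $v_i$ is a function of $Gv_1,\dots,Gv_{i-1}$. Put $d=\min\{l,M\}$. We first construct a random matrix $U\in\mathbb R^{M\times d}$ with orthonormal columns whose range contains all $v_i$, and for which $F=GU$ is standard Gaussian.

If $l\ge M$, take $U=I$. Otherwise, suppose that $q_j$ and $f_j=Gq_j$ have been constructed for $j<i$, with $v_j\in\operatorname{span}(q_1,\dots,q_j)$. Then $v_i$ is a function of $f_1,\dots,f_{i-1}$. Choose a unit vector $q_i$ orthogonal to $q_1,\dots,q_{i-1}$ with $v_i\in\operatorname{span}(q_1,\dots,q_i)$, as a measurable function of $f_1,\dots,f_{i-1}$. The restrictions of a standard Gaussian matrix to orthogonal subspaces are independent. By induction, therefore, given $f_1,\dots,f_{i-1}$, the restriction of $G$ to $\operatorname{span}(q_1,\dots,q_{i-1})^\perp$ is still standard Gaussian. Hence $f_i=Gq_i$ is standard Gaussian and independent of $f_1,\dots,f_{i-1}$, and $U=[q_1,\dots,q_l]$ has the required properties.

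Let $\gamma=\|F\|$ and $\theta=4\sqrt{n+m}$. Since $Gv_i=FU^Tv_i$, every subterm of $\zeta(G)$ of degree $l'$ has norm at most $\gamma^{l'}$. By (A1) and $d\le2m$,
$$\|\gamma\|_{L^{2m}}\le\sqrt n+(2+\sqrt2)\sqrt m\le\theta .$$

Using $(Pv)\otimes(P'v')=(P\otimes P')(v\otimes v')$, we collect all operations that follow the outermost multiplications by $G$ in one matrix. This gives
$$\zeta(G)=P\big(G\zeta_1(G)\otimes\dots\otimes G\zeta_s(G)\big),$$
where $s\ge1$, the matrix $P$ is constant with $\|P\|\le1$, and the degrees of the $\zeta_i$ sum to $l-s$. The vector $b=P^Tw$ is deterministic with $\|b\|\le1$. Substituting $G\zeta_i=FU^T\zeta_i$ yields
$$|w^T\zeta(G)|\le\|(F^T)^{\otimes s}b\|\,\gamma^{l-s}.\tag{3.4}$$

If $s=1$, then $\mathbb E\|F^Tb\|^{2m}\le d(d+2)\cdots(d+2m-2)\le(4m)^m$. Hölder's inequality bounds the $L^{2m/l}$ norm of (3.4) by $2\sqrt m\,\theta^{l-1}$.

If $s\ge2$, then (3.4) is at most $Y\gamma^{l-2}$ with $Y=\|(F^T\otimes F^T\otimes I)b\|$. Cut $b$ into $n\times n$ slices $B_\alpha$, so that $\sum_\alpha\|B_\alpha\|_F^2\le1$ and $Y^2=\sum_\alpha\|F^TB_\alpha F\|_F^2$. An off-diagonal entry of $F^TB_\alpha F$ has second moment $\|B_\alpha\|_F^2$. A diagonal entry has second moment
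$$(\operatorname{tr}B_\alpha)^2+\|B_\alpha\|_F^2+\operatorname{tr}(B_\alpha^2)\le(n+2)\|B_\alpha\|_F^2 .$$
Therefore $\mathbb EY^2\le d(n+d+1)\le4m(n+m)$. For $m\ge2$, apply Minkowski's inequality in $L^{m/2}$ to the sum of squares $Y^2$, and then (A2) to each entry. This gives
$$\|Y\|_{L^m}\le m\|Y\|_{L^2}\le m^{3/2}\theta/2,$$
which also holds for $m=1$. Hölder's inequality with $\frac l{2m}=\frac1m+\frac{l-2}{2m}$ completes the proof. ∎

### 3.2 Bias of predicted states for linear systems

For linear systems, the best constants in the bias bound can be computed. Put $\mu_1=1$ and $\mu_m=(n+2)(n+4)\cdots(n+2m-2)$ for $m\ge2$.

**Proposition 3.** *Let $\ell=1$ and $\rho=\|\tilde A_1\|$. Then*
$$\operatorname{bias}_k\le\sum_{m=1}^{\lfloor k/2\rfloor}\mu_m\,c_{k,2m}\,\varepsilon^{2m},$$
*where*
$$c_{k,l}=\binom kl\rho^{k-l}\|x_0\|+\sum_{i=l}^{k-1}\binom il\rho^{i-l}\|\tilde Bu_{k-1-i}\|+\sum_{i=l-1}^{k-1}\binom i{l-1}\rho^{i-l+1}\|u_{k-1-i}\| .$$
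*Equality holds for all $n$, $k$, and $\varepsilon$ if $\tilde A_1=\rho I$, the inputs $u_i$ vanish, and $D^TD$ is a multiple of the identity.*

*Proof.* Insert $\hat A_1=\tilde A_1+\varepsilon GW_1$ and $\hat B=\tilde B+\varepsilon GW_B$ into
$$\hat x_k=\hat A_1^kx_0+\sum_{i=0}^{k-1}\hat A_1^i\hat Bu_{k-1-i}$$
and multiply out. The coefficient of $\varepsilon^l$ is a combination, with total weight at most $c_{k,l}$, of products $P_0GP_1\cdots P_{l-1}Gv$ whose constant factors have norm at most one. Products with odd $l$ have mean zero.

Let $l=2m$, let $w$ be a unit vector, and put $P_{2m}=vw^TP_0$. Then $P_1,\dots,P_{2m}\in\mathbb R^{M\times n}$ and
$$w^TP_0GP_1\cdots P_{2m-1}Gv=\operatorname{tr}(GP_1GP_2\cdots GP_{2m}).$$
By Wick's formula (A2), the expectation is a sum over the pairings $\pi$ of the $2m$ copies of $G$. A pairing identifies the row indices and the column indices of paired copies. Its contribution is a product of traces of $n\times n$ matrices, each a product of some of the $P_i$ and $P_i^T$, and every index $i$ occurs exactly once overall. The number $c(\pi)$ of traces depends only on $\pi$.

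Each trace is at most $n$ in absolute value. The trace containing $P_{2m}$ is at most one in absolute value, because $P_{2m}$ has rank at most one. Thus the expectation is bounded by $\sum_\pi n^{c(\pi)-1}$. The same expansion for an $n\times n$ standard Gaussian matrix $G_0$, with all $P_i=I$, gives
$$\sum_\pi n^{c(\pi)}=\mathbb E\operatorname{tr}G_0^{2m}=n\mu_m$$
by (A3). This proves the inequality.

In the equality case, $\hat x_k=(\rho I+\varepsilon G_0)^kx_0$. The law of $G_0$ is invariant under orthogonal conjugation, so $\mathbb EG_0^{2m}=\mu_mI$. The binomial theorem gives the claim. ∎

Proposition 3 is the best possible form of (2.3). The odd powers of $\varepsilon$ disappear, and the factor $4(\sqrt n+1)^2$ in the leading term is replaced by one.

### 3.3 Error of predicted states for polynomially nonlinear systems

The following is our main upper bound. It holds at every noise level and for every polynomial order $\ell\ge1$.

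**Proposition 4.** *Let $t=8L\varepsilon$. For all $1\le k\le T$ and all unit vectors $w\in\mathbb R^n$,*
$$\operatorname{bias}_k\le\frac{\Psi_{\lfloor Q_k/2\rfloor}(t)}{\sqrt n},\qquad \mathbb E\big(w^T(\hat x_k-\tilde x_k)\big)^2\le\frac{\Psi_{Q_k}(t)}{n},\qquad \operatorname{MSE}_k\le\Psi_{Q_k}(t).$$

*Proof.* Put $X_l=w^T\Delta_{k,l}(\varepsilon G)$. For later use, we consider the partial sums $X^{(q)}=X_1+\dots+X_q$ for any $q\ge1$. Lemmas 1 and 2 give
$$\|X_l\|_{L^{2m/l}}\le(L\varepsilon)^l\,2m^{3/2}\big(4\sqrt{n+m}\big)^{l-1},\qquad 1\le l\le2m.\tag{3.5}$$
Since $G$ and $-G$ have the same law, $\mathbb EX_l=0$ for odd $l$, and $\mathbb E[X_lX_{l'}]=0$ for odd $l+l'$. Taking $l=2m$ in (3.5) yields
$$|\mathbb EX^{(q)}|\le\sum_{m=1}^{\lfloor q/2\rfloor}\frac{m^{3/2}}2(4L\varepsilon)^{2m}(n+m)^{m-1/2}.$$

There are fewer than $2m$ pairs $l,l'\ge1$ with $l+l'=2m$. For each of them, apply Hölder's inequality with exponents $2m/l$ and $2m/l'$, and then (3.5). This gives
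$$\mathbb E\big(X^{(q)}\big)^2\le\sum_{m=1}^q\frac{m^4}2(4L\varepsilon)^{2m}(n+m)^{m-1}.$$
Because $m^4/2\le4^m$ and $n+m\ge n$, we obtain
$$|\mathbb EX^{(q)}|\le n^{-1/2}\,\Psi_{\lfloor q/2\rfloor}(t),\qquad \mathbb E\big(X^{(q)}\big)^2\le n^{-1}\Psi_q(t).\tag{3.6}$$
For $q=Q_k$, we have $X^{(q)}=w^T(\hat x_k-\tilde x_k)$. The bias bound follows by maximizing over $w$, and the MSE bound by summing over an orthonormal basis. ∎

**Corollary 5.** *Let $t=8L\varepsilon$ and $1\le k\le T$. Then*
$$\operatorname{MSE}_k\le\max\Big\{2(n+1)t^2,\ \big(2(n+Q_k)t^2\big)^{Q_k}\Big\}.$$
*If $(n+Q_k)t^2\le1/2$, then $\operatorname{bias}_k\le6\sqrt n\,t^2$ and $\operatorname{MSE}_k\le6nt^2$, and every output $w^T\hat x_k$ with $\|w\|=1$ has MSE at most $6t^2$.*

*Proof.* Combine Proposition 4 with (3.1) and (3.2). ∎

Of the $2Q_k-1$ powers of $\varepsilon$ in the MSE bound (2.2), only the first and the last are therefore needed. The number of features $M$ and the input dimension $p$ do not appear. At fixed $L$, the leading constants drop from order $n^\ell+p$ to order $\sqrt n$ for the bias and order $n$ for the MSE. If $L<\infty$ for $T=\infty$, they do not depend on the time step.

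### 3.4 Lower bounds

We first bound the contribution of the highest power of $\varepsilon$ from below. Denote the coordinates of a generic state by $\chi_1,\dots,\chi_n$. Call a set $\mathcal I$ of entries of $\phi$ *admissible* if it contains $\chi_1^\ell$ and all products of $\ell$ distinct variables among $\chi_2,\dots,\chi_n$. Let $P_{\mathcal I}\in\mathbb R^{M\times M}$ be the coordinate projection onto $\mathcal I$.

**Lemma 6.** *Let $\mathcal I$ be admissible and $\beta=\min\{1,\|P_{\mathcal I}\phi(x_0,u_0)\|\}$. Let $x_k'$ be the trajectory from $x_0$ with the operators $O+\delta GP_{\mathcal I}$, where $O$ is deterministic and $\delta>0$. Then, for $k\ge1$ and every $y\in\mathbb R^n$,*
$$\mathbb E\|x_k'-y\|^2\ge\Big(\frac{\beta^2(n+Q_k)\,\delta^2}{\ell+7}\Big)^{Q_k}.$$

*Proof.* Assume $\beta>0$, and write $Q=Q_k$ and $\phi_0=P_{\mathcal I}\phi(x_0,u_0)$. As a polynomial in $G$, the state $x_k'$ has degree at most $Q$. Its part of degree $Q$ is $\delta^Qz_k(G)$, where
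$$z_1(H)=H\phi_0,\qquad z_{i+1}(H)=(HP_{\mathcal I})_\ell\,z_i(H)^\ell,$$
and $(\cdot)_\ell$ selects the columns that belong to monomials of degree $\ell$.

For a polynomial $z=\sum_\alpha c_\alpha H^\alpha$ in the entries of $H$, put $\mathcal N(z)=\sum_\alpha\alpha!\,\|c_\alpha\|^2$. The multivariate Hermite polynomial with leading monomial $G^\alpha$ has second moment $\alpha!$, and distinct Hermite polynomials are orthogonal. Keeping only degree $Q$ in the Hermite expansion of $x_k'-y$ gives
$$\mathbb E\|x_k'-y\|^2\ge\delta^{2Q}\mathcal N(z_k).$$
Changing the signs of coordinates of $x_0$ and $u_0$ amounts to changing the signs of rows and columns of $H$ and of components of $z_k$. This leaves $\mathcal N(z_k)$ unchanged. We may thus assume that $x_0$ and $u_0$ are nonnegative, so that all $z_i$ have nonnegative coefficients. We bound $\mathcal N(z_k)$ in two ways.

First, scalar polynomials with nonnegative coefficients satisfy
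$$\mathcal N(z+z')\ge\mathcal N(z)+\mathcal N(z'),\qquad \mathcal N(zz')\ge\mathcal N(z)\,\mathcal N(z').$$
Both follow by dropping cross terms, the second together with $(\alpha+\alpha')!\ge\alpha!\,\alpha'!$. Put $h=n/(\ell+1)$. The set $\mathcal I$ contains at least $1+\binom{n-1}\ell\ge h^\ell$ monomials of degree $\ell$. Indeed, $h\le1$ if $n\le\ell+1$, and otherwise $\binom{n-1}\ell\ge((n-1)/\ell)^\ell\ge h^\ell$. Let $\nu_i$ be the smallest value of $\mathcal N$ among the components of $z_i$. Then $\nu_1\ge\beta^2$ and $\nu_{i+1}\ge(h\nu_i)^\ell$. Induction gives $h\nu_i\ge(h\beta^2)^{Q_i}$, and so
$$\mathcal N(z_k)\ge n\nu_k\ge\Big(\frac{\beta^2n}{\ell+1}\Big)^Q.$$

Second, the Cauchy–Schwarz inequality and the multinomial theorem give
$$\|z_k(H)\|^2\le\mathcal N(z_k)\,\|H\|_F^{2Q}/Q!.$$
Let $v=\phi_0/\|\phi_0\|$, let $v'$ be the canonical basis vector that belongs to $\chi_1^\ell$, and let $b=(v+v')/\|v+v'\|$. Since $v^Tv'\ge0$, we have $b^Tv=b^Tv'\ge2^{-1/2}$. For $H=e_1b^T$, all $z_i(H)$ are multiples of $e_1$, and induction gives $\|z_k(H)\|\ge(\beta/\sqrt2)^Q$. Using $\|H\|_F=1$ and $Q!\ge(Q/3)^Q$, we obtain
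$$\mathcal N(z_k)\ge(\beta^2Q/6)^Q.$$
The claim follows from $\max\{n/(\ell+1),\,Q/6\}\ge(n+Q)/(\ell+7)$. ∎

It follows that the growth in time in Corollary 5 occurs for every system, however stable, unless $x_0$ and $u_0$ both vanish.

**Corollary 7.** *Let $\beta=\min\{1,\|\phi(x_0,u_0)\|\}$. For every system, every data matrix, and every $k\ge1$,*
$$\operatorname{MSE}_k\ge\Big(\frac{\beta^2(n+Q_k)\,\sigma^2}{(\ell+7)\,s_{\max}(D)^2}\Big)^{Q_k}.$$

*Proof.* Let $\delta=\sigma/s_{\max}(D)$. Since $\sigma^2(D^TD)^{-1}\succeq\delta^2I$, the matrix $\hat O$ has the law of $O+\delta G$ with a random matrix $O$ independent of $G$. Condition on $O$ and apply Lemma 6 with $P_{\mathcal I}=I$. ∎

Corollary 7 involves the largest singular value of $D$. To match Proposition 4, we need a bound in terms of the smallest one. The matrix $D^TD$ cannot be prescribed freely, because the rows of $D$ are values of $\phi$. The following lemma, proved in Appendix B, supplies suitable queries.

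**Lemma 8.** *Let $\mathcal I$ consist of the smallest admissible set and the $p$ input entries. There is a sequence of data matrices of full column rank along which $W\to P_{\mathcal I}$. Along this sequence, the norm of each input column of $D$ divided by $s_{\min}(D)$ tends to one.*

**Proposition 9.** *Let $p\ge1$, $x_0=0$, and $u_k=e_1$ for all $k$. Let all reduced operators vanish, except that $\tilde A_2x^2=n^{-1/2}\|x\|^2e_1$ if $\ell\ge2$. This system has $r=\Lambda=1$ and $a\le1$ for $T=\infty$. Put $c_\ell=(2\ell+14)^{-1/2}$. For all $n\ge1$, $k\ge1$, and $\varepsilon>0$,*
$$\sup\operatorname{MSE}_k\ge\Psi_{Q_k}(c_\ell\varepsilon)\qquad\text{and, if }\ell\ge2,\qquad \sup\operatorname{bias}_k\ge\frac{\Psi_{Q_{k-1}}(c_\ell\varepsilon)}{\sqrt n}.$$
*The suprema are over data matrices and noise levels with $\sigma/s_{\min}(D)=\varepsilon$.*

*Proof.* We have $\tilde x_k=0$ and $J_k=0$, and $\|\tilde A_2\|=1$ if $\ell\ge2$. This gives the stated values of $r$, $\Lambda$, and $a$. At fixed $\varepsilon$, the bias and the MSE are continuous in $W$. By Lemma 8, it suffices to prove the bounds for $W=P_{\mathcal I}$.

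In that case, the components of $\hat x_k$ are polynomials in $G$ with nonnegative coefficients. All monomials in $G$ have nonnegative expectation, so dropping terms cannot increase first or second moments. Keeping only the term $\varepsilon G\phi(0,e_1)$ of $\hat x_k$ gives
$$\operatorname{MSE}_k\ge n\varepsilon^2\ge2(n+1)c_\ell^2\varepsilon^2.$$
Lemma 6 with $\beta=1$ gives $\operatorname{MSE}_k\ge(2(n+Q_k)c_\ell^2\varepsilon^2)^{Q_k}$. The first claim now follows from (3.1).

Keeping only $\tilde A_2\hat x_{k-1}^2$ in $\hat x_k$ gives $e_1^T\mathbb E\hat x_k\ge n^{-1/2}\operatorname{MSE}_{k-1}$. The second claim follows from the first. ∎

For this system, $L$ depends only on $\ell$. The MSE bound of Proposition 4 is therefore sharp simultaneously in $n$, $k$, and $\varepsilon$, up to the constant that multiplies $\varepsilon$. The same holds for scalar outputs, because some coordinate carries at least a fraction $1/n$ of the MSE. For $\ell=2$, we have $Q_{k-1}=\lfloor Q_k/2\rfloor$, so the bias bound is sharp in the same sense. For $\ell\ge3$, the rate $\sqrt n\,\varepsilon^2$ in Corollary 5 is sharp for $k\ge2$, but we do not claim that the highest powers in the bias bound are.

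## 4 Long-time predictions

Throughout this section, $T=\infty$ and $L<\infty$. For $\ell\ge2$, Corollaries 5 and 7 show that the MSE stays small for only about $\log_\ell(1/\varepsilon^2)$ time steps. Section 4.1 determines this horizon for each individual system. Section 4.2 removes the restriction with a safeguard, and Section 4.3 shows that the resulting rate is optimal among all predictors.

### 4.1 The time step at which the MSE explodes

Let $\ell\ge2$ and $\log^+s=\log\max\{1,s\}$. Define
$$g(H)=\lim_{k\to\infty}\ell^{-k}\log^+\|x_k(H)\|,\qquad \tau_*=\inf_{g(H)>0}\frac{\|H\|_F^2}{4g(H)},\qquad k_*=\log_\ell\frac{\tau_*}{\varepsilon^2}.$$
The constant $\tau_*$ weighs how unlikely a perturbation $H$ is against how fast its trajectory escapes.

**Proposition 10.** *Let $\ell\ge2$ and $(x_0,u_0)\ne0$. Fix the system, the inputs, and $D$, and let $\sigma$ vary. The limit $g(H)$ exists, and $0<\tau_*<\infty$. For every $\omega>0$, there are $\delta,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$,*
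$$\operatorname{MSE}_k\le2nL^2\varepsilon^2\quad\text{if }k\le k_*-\omega,\qquad \operatorname{MSE}_k\ge\exp(\delta\ell^k)\quad\text{if }k\ge k_*+\omega .$$

*Proof.* Put $C(H)=(\ell+r)(1+\|\tilde O\|+\|H\|_F)$. Since $\|\phi(x,u_k)\|\le(\ell+r)\max\{1,\|x\|\}^\ell$,
$$\log^+\|x_{k+1}(H)\|\le\ell\log^+\|x_k(H)\|+\log C(H).$$
As $\ell\ge2$, the nonnegative continuous functions
$$g_k(H)=\ell^{-k}\big(\log^+\|x_k(H)\|+\log C(H)\big)$$
decrease in $k$. Hence $g$ exists and is their limit. If $\|H\|_F\le1/(2L)$, Lemma 1 gives
$$\|\Delta_k(H)\|\le1,\qquad\|\Delta_k(H)-\Delta_{k,1}(H)\|\le2L^2\|H\|_F^2,\tag{4.1}$$
so $g(H)=0$. Also $g\le g_0$, and $g_0$ grows logarithmically in $\|H\|_F$. Thus $\tau_*>0$.

To see that $\tau_*<\infty$, choose $b\in\mathbb R^M$ with $b^T\phi(x_0,u_0)\ne0$ and with a nonzero entry at $\chi_1^\ell$. Since $W$ is invertible, for each $\lambda$ there is an $H$ with $\tilde O+HW=\lambda e_1b^T$. Then $x_k(H)=s_ke_1$ for $k\ge1$. The inputs are bounded, so for large $\lambda$ we have $|s_1|\ge2$ and $|s_{k+1}|\ge|s_k|^\ell$ for all $k\ge1$. This gives $g(H)>0$.

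We turn to the upper bound. Here $\ell^k\varepsilon^2\le\tau$ with $\tau=\ell^{-\omega}\tau_*$. Fix $\tau'\in(\tau,\tau_*)$. There is a $k_0$ such that
$$4\tau'g_k(H)\le\|H\|_F^2\qquad\text{for all }k\ge k_0\text{ and }\|H\|_F\ge1/(2L).\tag{4.2}$$
Indeed, outside a large ball this already holds for $g_0$. The remaining compact set is covered by the increasing open sets $\{4\tau'g_k(H)<\|H\|_F^2\}$, and hence by one of them.

An elementary term of degree one has the form $PGv$ with $\|P\|,\|v\|\le1$, so Lemma 1 gives $\mathbb E\|\Delta_{k,1}(G)\|^2\le nL^2$. By (4.1), the event $\|\varepsilon G\|_F\le1/(2L)$ contributes at most $nL^2\varepsilon^2+O(\varepsilon^3)$ to the MSE, uniformly in $k$. On its complement and for $k\ge k_0$, (4.2) gives
$$\|\hat x_k\|^2\le\exp\big(2\ell^kg_k(\varepsilon G)\big)\le\exp\Big(\frac{\tau}{2\tau'}\|G\|_F^2\Big).$$
For $k<k_0$ and $\varepsilon\le1$, the norm $\|\hat x_k\|$ is bounded by a fixed polynomial in $\|G\|_F$. Since $\tau<\tau'$ and $\|\tilde x_k\|\le r$, integration over $\|G\|_F>1/(2L\varepsilon)$ contributes $O(\exp(-c/\varepsilon^2))$ with some $c>0$, uniformly over the time steps considered. The upper bound follows for small $\varepsilon$.

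For the lower bound, $\ell^k\varepsilon^2\ge\tau$ with $\tau=\ell^\omega\tau_*$. Choose $H_0$ with $\|H_0\|_F^2<4\tau g(H_0)$. Then choose $\delta>0$ and a cube $\mathcal B\subset\mathbb R^{n\times M}$ centered at $H_0$ on which $\|H\|_F^2\le4\tau(g(H_0)-\delta)$. If $2\pi\varepsilon^2\le1$, the density of $\varepsilon G$ on $\mathcal B$ is at least $\exp(-2\ell^k(g(H_0)-\delta))$.

Expand $\Delta_k$ on $\mathcal B$ in tensor products of Legendre polynomials that are orthonormal for the uniform distribution. The univariate polynomial of degree $j$ is bounded by $\sqrt{2j+1}$, and $\sum_{j=0}^{Q_k}(2j+1)=(Q_k+1)^2$. The Cauchy–Schwarz inequality gives
$$\|\Delta_k(H_0)\|^2\le\frac{(Q_k+1)^{2nM}}{|\mathcal B|}\int_{\mathcal B}\|\Delta_k(H)\|^2\,dH .$$
As $k\to\infty$, we have $\|\Delta_k(H_0)\|^2=\exp(2\ell^k(g(H_0)+o(1)))$. Therefore
$$\operatorname{MSE}_k\ge|\mathcal B|\,(Q_k+1)^{-2nM}\exp\big(2\ell^k(\delta+o(1))\big),$$
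where the right-hand side does not depend on $\varepsilon$. It exceeds $\exp(\delta\ell^k)$ for all large $k$. Since $k_*\to\infty$ as $\varepsilon\to0$, this proves the lower bound. ∎

For $\omega<1/2$, at most one time step is left undecided. Across it, the MSE jumps from order at most $\varepsilon^2$ to a size exponential in $\varepsilon^{-2}$. By (4.1), the jump is caused by an event of exponentially small probability, so averages over a moderate number of Monte Carlo samples will typically not reveal it.

### 4.2 Safeguarded predictions with time-uniform error bounds

Let $\Pi_R$ be the Euclidean projection onto the ball of radius $R$ about the origin. We keep the inferred operators and change only the time stepping:
$$\bar x_0=x_0,\qquad \bar x_{k+1}=\Pi_R\big(\hat O\,\phi(\bar x_k,u_k)\big).$$
This requires no further queries to the high-dimensional system.

**Proposition 11.** *Let $t=8L\varepsilon$ and $R\ge r+1$, and suppose that $(\ell+1)^2\sqrt{n+p}\;t\le2$. Then, for all $k\ge1$ and all unit vectors $w$,*
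$$\|\mathbb E[\bar x_k-\tilde x_k]\|\le12\sqrt n\,t^2+2R\exp(-2/t^2),$$
$$\mathbb E\big(w^T(\bar x_k-\tilde x_k)\big)^2\le\big(5t+2R\exp(-1/t^2)\big)^2 .$$
*The MSE of $\bar x_k$ is at most $n$ times the last bound.*

*Proof.* We first bound $\Gamma(G)$ by a standard comparison argument. For unit vectors,
$$\|v_0\otimes\dots\otimes v_j-v_0'\otimes\dots\otimes v_j'\|^2=2-2\prod_iv_i^Tv_i'\le\sum_i\|v_i-v_i'\|^2,$$
because $1-ss'\le(1-s)+(1-s')$ for $s,s'\in[-1,1]$. Since $\|W_jS_j\|\le1$, the increments of the Gaussian process $v_0^TGW_jS_j(v_1\otimes\dots\otimes v_j)$ are dominated in $L^2$ by those of $\sum_{i=0}^jf_i^Tv_i$, where the $f_i$ are independent standard Gaussian vectors. By (A4), its expected supremum is at most $(j+1)\sqrt n$. In the same way, $\mathbb E\|GW_B\|\le\sqrt n+\sqrt p$. Summing these bounds gives
$$\mathbb E\,\Gamma(G)\le(\ell+1)^2\sqrt{n+p}\le2/t.$$
The seminorm $\Gamma$ is 1-Lipschitz for the Frobenius norm. By (A5), the event $\mathcal E=\{\Gamma(G)\le4/t\}$ satisfies $\mathbb P(\mathcal E^c)\le\exp(-2/t^2)$.

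On $\mathcal E$, Lemma 1 gives $\|\Delta_{k,l}(\varepsilon G)\|\le2^{-l}$ for all $k$ and $l$. Thus $\|\hat x_k\|\le r+1$ for all $k$, the projection is never active, and $\bar x_k=\hat x_k$.

The assumption implies $nt^2\le1/4$. For $q=\lfloor1/(4t^2)\rfloor$, we therefore have $q\ge1$, $(n+q)t^2\le1/2$, and $2^{-q}\le1/(q+1)\le4t^2$. Let $X^{(q)}$ be the partial sum from the proof of Proposition 4. By (3.6) and (3.2),
$$|\mathbb EX^{(q)}|\le6\sqrt n\,t^2,\qquad\|X^{(q)}\|_{L^2}\le\sqrt6\,t .$$
The variable $\bar X=w^T(\bar x_k-\tilde x_k)$ satisfies $|\bar X-X^{(q)}|\le2^{-q}$ on $\mathcal E$, and $|\bar X|\le2R$ everywhere. Consequently,
$$\|\bar X\|_{L^2}\le\sqrt6\,t+4t^2+2R\,\mathbb P(\mathcal E^c)^{1/2},$$
$$|\mathbb E\bar X|\le6\sqrt n\,t^2+4t^2+\sqrt6\,t\,\mathbb P(\mathcal E^c)^{1/2}+2R\,\mathbb P(\mathcal E^c).$$
The claims follow from $t\le1/2$ and $\mathbb P(\mathcal E^c)^{1/2}\le\exp(-1/t^2)\le t^2$. ∎

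Only a crude choice of the radius is needed. Any $R$ with $r+1\le R\le t\exp(1/t^2)$ gives bias $O(\sqrt n\,t^2)$ and MSE $O(nt^2)$ at all times.

### 4.3 Optimality among all predictors

Proposition 9 concerns the least-squares model. The next result shows that no other use of the same data improves the rate $n\varepsilon^2$ in the worst case.

**Proposition 12.** *Let $p\ge1$, $x_0=0$, and $u_k=e_1$. Consider the systems with $\tilde A_j=0$ for all $j$ and $\tilde B=be_1^T$, $\|b\|\le1$, which have $r=\Lambda=1$ and $a=0$. For every $\varepsilon>0$, there are $D$ and $\sigma$ with $\sigma/s_{\min}(D)=\varepsilon$ such that every measurable predictor $\check x_k(\breve Z)$, $k\ge1$, satisfies*
$$\sup_{\|b\|\le1}\mathbb E\|\check x_k-\tilde x_k\|^2\ge\frac{n\varepsilon^2}{2+\pi^2n\varepsilon^2}.$$

*Proof.* By Lemma 8, we can choose $D$ whose first input column $v$ satisfies $\|v\|^2\le2s_{\min}(D)^2$. Put $\sigma=\varepsilon s_{\min}(D)$. We have $\tilde x_k=b$. The rows of $\breve Z$ are independent, and row $i$ has law $N(b_iv,\sigma^2I)$. Its Fisher information for $b_i$ is $\|v\|^2/\sigma^2\le2/\varepsilon^2$.

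Give the $b_i$ independent priors with density $\sqrt n\cos^2(\pi\sqrt n\,s/2)$ on $|s|\le n^{-1/2}$. Then $\|b\|\le1$, and each prior has Fisher information $\pi^2n$. By (A6), the Bayes risk of each coordinate is at least $(2/\varepsilon^2+\pi^2n)^{-1}$. Summing over the coordinates proves the claim. ∎

## 5 Conclusions

We determined the worst-case MSE of states predicted with operator inference and re-projection, up to a constant factor in the noise-to-signal ratio, without adding assumptions to those of [1]. The improvement rests on the fact that each term in the expansion of the error probes the noise in few directions, so the error scales with the reduced dimension and not with the number of learned coefficients. For stable nonlinear systems, rare escaping trajectories limit the horizon of small MSE to an explicit logarithmic time, and a projection removes this limit. The analysis relies on Gaussian noise and measures errors relative to the projection-based reduced model. The exact order of the highest powers in the bias for $\ell\ge3$ remains open.

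## Appendix A. Gaussian identities and inequalities

**(A1)** If $F$ is an $n\times d$ standard Gaussian matrix and $q$ is a positive even integer, then $(\mathbb E\|F\|^q)^{1/q}\le\sqrt n+\sqrt d+2^{1/q}\sqrt q$ [1, Lemma 2].

**(A2)** The expectation of a product of centered jointly Gaussian variables is the sum, over all pairings of the factors, of the products of the covariances of the pairs [22, Theorem 1.28]. A polynomial $Y$ of degree at most two in such variables satisfies $\|Y\|_{L^q}\le(q-1)\|Y\|_{L^2}$ for $q\ge2$ [22, Chapter 5].

**(A3)** If $G_0$ is an $n\times n$ standard Gaussian matrix, then $\mathbb E\operatorname{tr}G_0^{2m}=n(n+2)\cdots(n+2m-2)$ for $m\ge1$ [16, 17]; see also [23, Eq. (1.7)].

**(A4)** If two centered Gaussian processes with continuous paths on a compact index set satisfy $\mathbb E(X_s-X_{s'})^2\le\mathbb E(Y_s-Y_{s'})^2$ for all $s,s'$, then $\mathbb E\sup_sX_s\le\mathbb E\sup_sY_s$. This is the Sudakov–Fernique inequality [24, Theorem 7.2.11].

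**(A5)** If $G$ is standard Gaussian and $h$ is 1-Lipschitz for the Frobenius norm, then $\mathbb P(h(G)>\mathbb Eh(G)+s)\le\exp(-s^2/2)$ for $s\ge0$ [25, Theorem 5.6].

**(A6)** Let an observation have law $N(\vartheta v,\sigma^2I)$. Let the scalar $\vartheta$ have a continuously differentiable prior density $\lambda$ on a compact interval that vanishes at the endpoints. Then every estimator of $\vartheta$ has Bayes squared-error risk at least $\big(\|v\|^2/\sigma^2+\int(\lambda')^2/\lambda\big)^{-1}$. This is the van Trees inequality [26].

## Appendix B. Proof of Lemma 8

Write $P=P_{\mathcal I}$ and $K_0=2^{n+p}$. First query all $K_0$ points $(x,u)\in\{-1,1\}^{n+p}$, and let $K_0C_0$ be their contribution to $D^TD$. On this cube, the entries of $\phi$ in $\mathcal I$ are products over distinct subsets of the coordinates, so they are orthonormal for the uniform distribution. Hence $PC_0P=P$.

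Let $\mathcal P$ be the set of points in $\{0,1,\dots,\ell\}^n$ at which at most $\ell-1$ of $\chi_2,\dots,\chi_n$ are nonzero, and put
$$C=\sum_{x\in\mathcal P}\phi(x,0)\phi(x,0)^T.$$
All entries in $\mathcal I$ other than $\chi_1^\ell$ vanish at these points. The remaining entries of $\phi$ are monomials that involve at most $\ell-1$ of $\chi_2,\dots,\chi_n$, and they are linearly independent on $\mathcal P$. To see this, restrict a vanishing linear combination to the coordinate subspace of $\chi_1$ and at most $\ell-1$ other variables. The restriction has degree at most $\ell$ and vanishes on a full grid with $\ell+1$ points per direction, so it is zero. Every monomial in question survives in one such restriction. It follows that $C\succeq c(I-P)$ for some $c>0$.

For an integer $\nu\ge1$ and each $x\in\mathcal P$, add $K_0\nu^{2\ell-1}$ queries at the state $(\chi_1/\nu,\chi_2,\dots,\chi_n)$ with zero input. The resulting data matrix $D_\nu$ satisfies
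$$K_0^{-1}D_\nu^TD_\nu=C_0+C_\nu,\qquad C_\nu=\nu^{2\ell-1}\,\Theta_\nu C\,\Theta_\nu .$$
Here $\Theta_\nu$ is diagonal, with entry $\nu^{-j}$ at each entry of $\phi$ in which $\chi_1$ has exponent $j$. This exponent is $\ell$ for $\chi_1^\ell$ and at most $\ell-1$ outside $\mathcal I$. Therefore
$$PC_\nu P\to0,\qquad C_\nu\succeq c\,\nu\,(I-P).$$

Fix $\delta\in(0,1)$. Young's inequality gives
$$z^TC_0z\ge(1-\delta)\|Pz\|^2-\delta^{-1}\|C_0\|\,\|(I-P)z\|^2 .$$
For large $\nu$, we thus have $C_0+C_\nu\succeq(1-\delta)P+\delta^{-1}(I-P)$. In particular, $D_\nu$ has full column rank, and
$$(C_0+C_\nu)^{-1}\preceq(1-\delta)^{-1}P+\delta(I-P).$$
Conversely, taking $z=Pv$ in
$$v^T(C_0+C_\nu)^{-1}v=\sup_z\big(2v^Tz-z^T(C_0+C_\nu)z\big)$$
shows that the limit inferior of the left-hand side is at least $\|Pv\|^2$. Since $\delta$ was arbitrary, $K_0(D_\nu^TD_\nu)^{-1}\to P$.

It follows that $s_{\min}(D_\nu)^2\to K_0$ and, by continuity of the matrix square root, that $W\to P$. Each input column of $D_\nu$ has squared norm $K_0$, which proves the last claim. ∎
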